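\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{The undecidability of g-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how hard it is to tell whether a polynomial on $\R^n$ is g-convex with respect to some Riemannian metric. To every system of polynomial partial differential equations we attach a quartic that is g-convex exactly when the system has a smooth solution. We obtain three results: \emph{(1)} For every sufficiently large $n$, the g-convex quartics on $\R^n$ form a complete analytic set, which is therefore not Borel. \emph{(2)} For quartics with rational coefficients, g-convexity is $\Sigma^1_1$-complete, and in particular undecidable. These lower bounds also hold for complete metrics, for Hadamard metrics, and for convexity after a change of coordinates. \emph{(3)} G-convexity is decidable for polynomials of degree at most three, and for polynomials of any degree with finitely many critical points.
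\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A function on a Riemannian manifold is g-convex if it is convex along geodesics. Such functions are a classical tool in global differential geometry \cite{BO69}. In optimization they explain why certain non-convex problems are tractable: the objective becomes convex once the right metric is found \cite{Udriste94,Vishnoi18}. A special case is hidden convexity, where the metric comes from a change of coordinates \cite{RC93,FHLW25}. One would like to recognize from the function alone whether a suitable metric exists. The question is discussed in \cite[Chapter~4]{Udriste94} and \cite[Section~5.4]{Vishnoi18}, and it is the central problem of Wang and Ye \cite[Problem~1.1]{WY24}.

\begin{problem}\label{prob}
For a given function $f$, prove or disprove that some Riemannian metric makes $f$ g-convex.
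\end{problem}

Wang and Ye gave necessary conditions and sufficient conditions for the weaker property of g-convexity with respect to a connection. They treated Problem~\ref{prob} for univariate polynomials, quadratic polynomials and monomials, where connections and metrics lead to the same answer. More recently, Boumal, Criscitiello and Rebjock \cite[Theorem~1.10]{BCR26} proved that a smooth, globally Polyak--\L ojasiewicz function on $\R^n$ is g-convex for some complete metric. When the geometry is fixed in advance, recognizing convexity is NP-hard, both for quartics \cite{AOPT13} and for signomials in logarithmic coordinates \cite{ZSV26}. Still, convex polynomials of bounded degree form a semialgebraic set, so their recognition is decidable. We know of no earlier result that excludes a criterion of the same kind for Problem~\ref{prob}.

\subsection*{Main results}
The first part of the paper shows that no general criterion exists. Its core is a universality theorem (cf.~Theorem~\ref{thm:universal}). From any system $\E$ of polynomial partial differential equations we construct a quartic $f_\E$, which is a sum of squares, with the following properties.
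\begin{itemize}
\item[$\diamond$] If $\E$ has a smooth solution, then $f_\E$ is g-convex for a complete metric of curvature $-1$, and it is also convex after a change of coordinates.
\item[$\diamond$] If $\E$ has no smooth solution, then no Riemannian metric, complete or not, makes $f_\E$ g-convex.
\item[$\diamond$] In both cases, $f_\E$ is g-convex for a geodesically complete connection.
\end{itemize}
We deduce that, in a fixed large number of variables, \emph{the set of g-convex quartics is not Borel, and its set of rational points is $\Sigma^1_1$-complete} (cf.~Theorem~\ref{thm:complete}). This is the largest complexity that the words ``there exists a metric'' allow. In particular, any sound axiomatic system leaves Problem~\ref{prob} unanswered for some rational quartic (cf.~Corollary~\ref{cor:logic}). By the third property, the difficulty persists even for quartics known to be g-convex for a connection.

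The second part shows that two features of these examples, degree at least four and an infinite critical set, are necessary. We prove a local-to-global principle for polynomials with finitely many critical points, and turn it into an algorithm (cf.~Theorem~\ref{thm:finite}). We then show that \emph{a cubic is g-convex if and only if all its critical points are local minimizers} (cf.~Theorem~\ref{thm:cubic}).

The mechanism behind universality is as follows. Along a degenerate manifold of minimizers, g-convexity imposes linear \emph{equations} on the normal connection, and we can prescribe them. We choose equations that make the connection triangular. Its curvature can then be skew-symmetric only if it vanishes, and flatness is a nonlinear differential equation into which $\E$ can be written. The passage from differential equations to logic follows ideas of Richardson \cite{Richardson68}, Adler \cite{Adler69}, and Denef and Lipshitz \cite{DL84}.

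%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\subsection{Notations}
Functions, metrics, connections and diffeomorphisms are $\mathcal C^\infty$ unless stated otherwise. A \emph{box} is a product of non-empty open intervals, possibly unbounded. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the open ball of radius $r$ about the origin, and $C_f$ for the set of critical points of $f$. The set $\N$ contains $0$.

\subsection{G-convex functions}
Connections on a manifold are torsion-free. If $\nabla$ has Christoffel symbols $\Gamma$ in a chart, then
\begin{equation}\label{eq:hess}
\Hess_\nabla f(u,u)=\partial^2f(u,u)-df(\Gamma(u,u)).
\end{equation}
We say that $f$ is \emph{g-convex with respect to $\nabla$} if it is convex along all geodesics, that is, if $\Hess_\nabla f\succeq0$. For a Riemannian metric $\g$ we use its Levi-Civita connection and write $\Hess_\g f$. We call $f$ simply \emph{g-convex} if $\Hess_\g f\succeq 0$ for some Riemannian metric $\g$ on its domain. As in \cite{WY24}, completeness is not part of the definition. We set
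\[
G_{n,d}\coloneqq\{f\in\R[x_1,\dots,x_n]_{\le d}: f\text{ is g-convex on }\R^n\}.
\]
A function $f$ on $U$ is \emph{hidden convex} if $f\circ\Phi$ is convex for some diffeomorphism $\Phi$ from a convex open subset of $\R^n$ onto $U$. It is \emph{hyperbolically convex} if $f\circ\Phi$ is convex along geodesics for some diffeomorphism $\Phi$ from the hyperbolic space $\mathbb H^n$ onto $U$. Each property implies that $f$ is g-convex.

Away from $C_f$, a Riemannian metric can be written uniquely as
\begin{equation}\label{eq:adapted}
\g=e^{2a}df^2+\kk,
\end{equation}
where $\kk\succeq0$ has a one-dimensional kernel, spanned by a vector field $T$ with $Tf=1$. Thus $\g$ amounts to a function $a$, such a field $T$, and a metric $\kk$ on the level sets. We have $\grad_\g f=e^{-2a}T$, and $2\Hess_\g f$ is the Lie derivative of $\g$ along this gradient. Hence, for $\alpha\in\R$ and $v\in\ker df$,
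\begin{equation}\label{eq:levels}
\Hess_\g f(\alpha T+v,\alpha T+v)=-(Ta)\alpha^2-2\alpha\,da(v)+\tfrac12e^{-2a}(\mathcal L_T\kk)(v,v).
\end{equation}

\subsection{Connections on vector bundles}
A connection on the trivial bundle $B\times\R^m$ over a box $B$ has the form $d+A$, where $A$ is a matrix of $1$-forms. It is \emph{metric} if it preserves some positive definite bundle metric. It is \emph{flat} if its curvature $dA+A\wedge A$ vanishes. A flat connection has a parallel frame $G:B\to\mathrm{GL}_m(\R)$, satisfying $dG+AG=0$, and is therefore metric.

\subsection{Analytic sets and computability}\label{subsec:logic}
References for this subsection are \cite{Kechris95,Rogers67,Matiyasevich93}. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space. It is \emph{complete analytic} if, in addition, every analytic subset of $2^\N$ is its preimage under a continuous map. Such a set is not Borel. A subset of $\N$ is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by an existential quantifier over $\N^\N$. It is \emph{$\Sigma^1_1$-hard} if every $\Sigma^1_1$ set is its preimage under a computable map, and \emph{$\Sigma^1_1$-complete} if it is both. A $\Sigma^1_1$-hard set is not arithmetical. In particular, neither it nor its complement is recursively enumerable.

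Identify $\N$ computably with the set of finite sequences of natural numbers, and write $i\prec i'$ if $i'$ properly extends $i$. A \emph{chain} is an infinite sequence $i_0\prec i_1\prec\cdots$. Let $R_e$ be the $e$-th recursively enumerable subset of $\N$. We use three classical facts.
\begin{itemize}
\item[$\diamond$] The set of $S\in2^\N$ that contain a chain is complete analytic \cite[Theorem~27.1]{Kechris95}.
\item[$\diamond$] The set of $e\in\N$ such that $R_e$ contains a chain is $\Sigma^1_1$-complete \cite[Chapter~16]{Rogers67}.
\item[$\diamond$] Every recursively enumerable subset of $\Z^r$ is a projection of the set of integer zeros of an integer polynomial. It is undecidable whether an integer polynomial has a zero in natural numbers \cite{Matiyasevich93}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Criteria for g-convexity}\label{sec:criteria}
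In this section we introduce a family of quartics, and prove a necessary condition and a sufficient condition for their g-convexity.

A \emph{flag system} $\F$ of rank $m$ on $\R^K$ is a finite list of pairs $(v_j,\lambda_j)$, $1\le j\le J$. Here $v_j$ is a column and $\lambda_j$ is a row of length $m$, with entries that are affine functions of $y\in\R^K$. We require that $\lambda_jv_j\equiv0$ and that some entry of $v_j$, say the $i_j$-th, is identically $1$. A connection $d+A$ on $B\times\R^m$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\lambda_j(dv_j+Av_j)=0,\quad\text{or equivalently}\quad(d\lambda_j-\lambda_jA)v_j=0,\qquad1\le j\le J.
\end{equation}

Put $M_j\xi\coloneqq\xi-\xi_{i_j}v_j$ for $\xi\in\R^m$, so that $M_jv_j=0$. Write $x=(\xi,z)\in\R^m\times\R^{3J}$ with $z=(z_{j1},z_{j2},z_{j3})_{j=1}^J$. Let $L_a(y)$ run over the $4J+1$ linear maps that send $x$ to
\begin{equation}\label{eq:L}
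\xi,\qquad z_{j1},\qquad z_{j2},\qquad z_{j1}+z_{j2}+z_{j3},\qquad(z_{j3}+\lambda_j\xi,\;M_j\xi).
\end{equation}
They are affine in $y$, and their common kernel is zero. With one more vector variable $w_a$ for each $a$, we define
\begin{equation}\label{eq:quartic}
f_\F(y,x,w)\coloneqq\sum_a\left(|w_a-L_a(y)x|^2+|w_a|^4\right).
\end{equation}
This is a quartic whose zero set is $\R^K\times\{0\}$. Let $n$ be its number of variables.

We first split off the variables $w$. For $p$ in any Euclidean space, let
\[
\varphi(p)\coloneqq\min_w\left(|w-p|^2+|w|^4\right),\qquad\mu(p)\coloneqq\min\{1,|p|^2\}.
\]

\begin{lemma}[Normal form]\label{lem:normal}
The function $\varphi$ is smooth, and $\varphi(p)=|p|^4+O(|p|^6)$ near $0$. There is a function $c$, bounded above and below by positive multiples of $\mu$, such that
\begin{equation}\label{eq:phi}
\grad\varphi(p)=c(p)p,\qquad\partial^2\varphi(p)\succeq c(p)I,\qquad2\varphi(p)\le c(p)|p|^2\le4\varphi(p).
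\end{equation}
Moreover, a diffeomorphism of $\R^n$ that preserves $(y,x)$ and fixes $\R^K\times\{0\}$ transforms $f_\F$ into
\begin{equation}\label{eq:normal}
h(y,x)+|w|^2,\qquad h(y,x)\coloneqq\sum_a\varphi(L_a(y)x).
\end{equation}
\end{lemma}
\begin{proof}
The minimizer $w(p)$ is given by the inverse of the diffeomorphism $w\mapsto(1+2|w|^2)w$. With $r\coloneqq|w(p)|$ we find $\varphi=r^4+4r^6$ and $\grad\varphi=2(p-w(p))=cp$, where $c=4r^2/(1+2r^2)$. The eigenvalues of $\partial^2\varphi$ are $c$ in the tangential directions and $12r^2/(1+6r^2)\ge c$ in the radial one. Also $c|p|^2=4r^4+8r^6$. This proves the assertions on $\varphi$.

For the last assertion we use Moser's path method \cite{Moser65}. Substituting $w=w(p)+u$ gives
\[
|w-p|^2+|w|^4=\varphi(p)+|u|^2+b(p,u),
\]
where $b$ is non-negative, convex in $u$, and vanishes to second order at $u=0$. Let $q_t\coloneqq|u|^2+tb$ for $t\in[0,1]$. Taylor's formula gives smooth symmetric matrices $S$ and $P_t\succeq2I$, depending on $(p,u)$, with $b=\langle Su,u\rangle$ and $\grad_uq_t=P_tu$. Along a solution of $\dot u=-P_t^{-1}Su$, the value of $q_t$ is constant. Since $q_t\ge|u|^2$, all solutions extend to the whole of $[0,1]$. The time-one map is thus a diffeomorphism, smooth in $p$, which fixes $u=0$ and pulls $q_1$ back to $|u|^2$. Apply this to each $w_a$ with $p=L_a(y)x$.
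\end{proof}

In the rest of this section we work with \eqref{eq:normal}. The dimension of $w$ plays no role in the proofs.

\begin{proposition}[Necessary condition for g-convexity]\label{prop:necessary}
Let $B\subseteq\R^K$ be a box. If $f_\F$ is g-convex on a neighborhood of $B\times\{0\}$, then $\F$ has an admissible metric connection over $B$.
\end{proposition}
\begin{proof}
Let $\Gamma=(\Gamma^y,\Gamma^x,\Gamma^w)$ be the Christoffel symbols of a metric that makes \eqref{eq:normal} g-convex. Put $S\coloneqq B\times\{0\}$ and $F\coloneqq\sum_a|L_ax|^4$. The smooth function $h-F$ vanishes to sixth order along $x=0$. Below, $\eta$ denotes a vector in the $y$-directions and $v$ a vector in the $x$-directions. In the expansions, $\Gamma$ is evaluated at $(y,0,0)\in S$.

By \eqref{eq:hess}, the Hessian at $(y,0,\varepsilon w)$ in the direction $u=\eta+v$ is $-2\varepsilon\langle w,\Gamma^w(u,u)\rangle+O(\varepsilon^2)$. It is non-negative for both signs of $\varepsilon$, so $\Gamma^w(u,u)=0$ on $S$. The Hessian at $(y,\varepsilon x,0)$ in the direction $\eta$ is $-\varepsilon^3\partial_xF(\Gamma^x(\eta,\eta))+O(\varepsilon^4)$, with $\partial_xF$ taken at $(y,x)$. Again the leading coefficient vanishes. Taking $x=\Gamma^x(\eta,\eta)$ gives $4F(y,x)=0$, so $\Gamma^x(\eta,\eta)=0$ on $S$.

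These identities say that two subbundles are parallel along $S$: the tangent bundle of $S$, and the span of the $y$- and $x$-directions. Their quotient inherits a metric connection $d+\widetilde A$, given by $\widetilde A(\eta)v=\Gamma^x(\eta,v)$.

Call $(x,v)$ \emph{degenerate} at $y$ if, for each $a$, either $L_ax=0$ or $L_av=0$. Then $\partial_x^2F(v,v)=0$. For $\tau\in\R$, the Hessian at $(y,\varepsilon x,0)$ in the direction $\eta+\varepsilon\tau v$ is therefore
\[
\varepsilon^4\left(2\tau\left[\partial_y\partial_xF(\eta,v)-\partial_xF(\widetilde A(\eta)v)\right]+\kappa\right)+O(\varepsilon^5),
\]
where $\kappa$ does not depend on $\tau$. As $\tau$ is arbitrary, the bracket vanishes. Since $\partial_xF(v)=4\sum_a|L_ax|^2\langle L_ax,L_av\rangle$, every degenerate pair satisfies
\begin{equation}\label{eq:degenerate}
\sum_a|L_ax|^2\left\langle L_ax,\;(dL_a(\eta)-L_a\widetilde A(\eta))v\right\rangle=0.
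\end{equation}

We apply \eqref{eq:degenerate} twice. First let $v\in\R^m\times\{0\}$, and let $x$ have coordinates $z_{j1}=s$, $z_{j2}=t$ and all others zero. This pair is degenerate. If $b_1,b_2,b_3$ are the coordinates $z_{j1},z_{j2},z_{j3}$ of $\widetilde A(\eta)v$, then
\[
s^3b_1+t^3b_2+(s+t)^3(b_1+b_2+b_3)=0\quad\text{for all }s,t.
\]
Hence $b_1=b_2=b_3=0$. So $\R^m\times\{0\}$ is a parallel subbundle, and $d+\widetilde A$ restricts to a metric connection $d+A$ on it.

Next let $v=(v_j(y),0)$, and let $x$ have $z_{j3}=1$ and all other coordinates zero. This pair is degenerate because $\lambda_jv_j=0$ and $M_jv_j=0$. As $\widetilde A(\eta)v$ has no $z$-component, \eqref{eq:degenerate} becomes $(d\lambda_j(\eta)-\lambda_jA(\eta))v_j=0$, which is \eqref{eq:admissible}.
\end{proof}

The sufficient condition requires two lemmas. We extend $A$ by zero to $\R^m\times\R^{3J}$. For a curve $(Y(t),X(t))$ in the $(y,x)$-space, the covariant velocity and acceleration of $X$ are
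\[
V\coloneqq X'+A(Y')X,\qquad W\coloneqq V'+A(Y')V.
\]
Put $p_a\coloneqq L_a(Y)X$, $c_a\coloneqq c(p_a)$ and $Q\coloneqq\sum_ac_a|L_aV|^2$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:euler}
\partial_xh(X)=\sum_ac_a|p_a|^2\in[2h,4h],\qquad|\partial_xh(V)|\le\sum_ac_a|p_a||L_aV|\le2\sqrt{hQ}.
\end{equation}

\begin{lemma}[Second derivative]\label{lem:estimate}
If $d+A$ is admissible over $B$, then there is a smooth function $C>0$ on $B$ such that along every curve
\begin{equation}\label{eq:estimate}
h''\ge\tfrac14Q+\partial_xh(W)-C(Y)\left(|Y'|^2+|Y''|\right)h.
\end{equation}
\end{lemma}
\begin{proof}
We write $\lesssim$ for an inequality up to a factor that depends only on $Y$ and is locally bounded. Since the $L_a$ have zero common kernel, $\max_a|p_a|$ is comparable to $|X|$. Hence
\begin{equation}\label{eq:size}
c_a\lesssim\mu(X),\qquad\mu(X)|X|^2\lesssim h.
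\end{equation}
Let $L_a^{(1)}\coloneqq(L_a(Y))'-L_aA(Y')$ and $L_a^{(2)}\coloneqq(L_a^{(1)})'-L_a^{(1)}A(Y')$. Then $|L_a^{(1)}|\lesssim|Y'|$, $|L_a^{(2)}|\lesssim|Y'|^2+|Y''|$, and
\[
p_a'=L_aV+L_a^{(1)}X,\qquad p_a''=L_aW+2L_a^{(1)}V+L_a^{(2)}X.
\]
By \eqref{eq:phi} we have $h''\ge\sum_ac_a(|p_a'|^2+\langle p_a,p_a''\rangle)$. Using $|p_a'|^2\ge\frac12|L_aV|^2-|L_a^{(1)}X|^2$ and \eqref{eq:size}, we get
\[
h''\ge\tfrac12Q+\partial_xh(W)+2\sum_ac_a\langle p_a,L_a^{(1)}V\rangle-C_1(Y)\left(|Y'|^2+|Y''|\right)h
\]
with $C_1$ locally bounded. It remains to prove that
\begin{equation}\label{eq:cross}
c_a|\langle p_a,L_a^{(1)}V\rangle|\lesssim|Y'|\sqrt{hQ},
\end{equation}
since these terms are then absorbed by $Q/4$ and a multiple of $|Y'|^2h$.

Let $\xi$ and $V_0$ be the $\R^m$-components of $X$ and $V$. For the three scalar maps in \eqref{eq:L} we have $L_a^{(1)}=0$. For the first map we have $|L_a^{(1)}V|\lesssim|Y'||L_aV|$, and \eqref{eq:cross} follows from \eqref{eq:euler}.

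For the last map, the first entry of $L_a^{(1)}V$ is $(d\lambda_j-\lambda_jA)(Y')V_0$. By admissibility we may replace $V_0$ by $M_jV_0$ here. So this entry is also $\lesssim|Y'||L_aV|$. The other entries contribute $\lesssim\mu(X)|\xi||V_0||Y'|$ to \eqref{eq:cross}. Now $\mu(X)|\xi|^2\le|X|^2\mu(\xi)$, as one checks separately for $|\xi|\le1$ and $|\xi|>1$. Therefore
\[
\mu(X)^2|\xi|^2|V_0|^2\le\mu(X)|X|^2\cdot\mu(\xi)|V_0|^2\lesssim hQ,
\]
and \eqref{eq:cross} is proved.
\end{proof}

To make the error term in \eqref{eq:estimate} small, we parametrize the base very slowly. For $q\in\mathbb B_1\subseteq\R^K$, let $\sigma(q)\coloneqq-\frac12\log(1-|q|^2)$.

\begin{lemma}[Slow parametrization]\label{lem:slow}
For every continuous $C:\R^K\to(0,\infty)$ there is a diffeomorphism $\psi:\mathbb B_1\to\R^K$ with the following property. If at some instant a curve $q(t)$ satisfies
\begin{equation}\label{eq:slow}
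|q'|\le\nu e^{-\sigma},\qquad|q''|\le3\nu^2e^{-\sigma},\qquad|\sigma'|\le\nu,\qquad|\sigma''|\le2\nu^2,
\end{equation}
then $Y\coloneqq\psi(q)$ satisfies $C(Y)(|Y'|^2+|Y''|)\le\nu^2/5$ at that instant.
\end{lemma}
\begin{proof}
Choose a smooth $1$-Lipschitz function $\rho:[0,\infty)\to(0,1]$ with $60\rho(r)\max_{|y|\le r}C(y)\le1$. Let $R(\sigma)$ solve $\dot R=\rho(R)/2$ with $0<R(0)\le\rho(R(0))$. Then $R$ increases to infinity, so $\psi(q)\coloneqq R(\sigma(q))q$ is a diffeomorphism onto $\R^K$.

The ratio $\kappa\coloneqq R/\rho(R)$ satisfies $\kappa(0)\le1$ and $\dot\kappa\le(1+\kappa)/2$, whence $\kappa\le2e^{\sigma/2}-1\le e^\sigma$. Thus $\dot R$, $|\ddot R|$ and $Re^{-\sigma}$ are all at most $\rho(R)$. The chain rule gives $|Y'|\le2\rho(R)\nu$ and $|Y''|\le8\rho(R)\nu^2$. Hence $|Y'|^2+|Y''|\le12\rho(R)\nu^2$, and the claim follows from $|Y|\le R$.
\end{proof}

\begin{proposition}[Sufficient condition for g-convexity]\label{prop:sufficient}
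Suppose that $\F$ has an admissible connection $d+A$ over a box $B$. Then on $B\times\R^{n-K}$ the following hold:
\begin{enumerate}[(a)]
\item $f_\F$ is g-convex with respect to a geodesically complete connection.
\item If $d+A$ is flat, then $f_\F$ is hyperbolically convex and hidden convex.
\end{enumerate}
\end{proposition}
\begin{proof}
We identify $B$ with $\R^K$ by a diffeomorphism. This only changes the function $C$ in \eqref{eq:estimate}.

For (a), consider the equations $Y''=0$, $w''=0$ and $W=C(Y)|Y'|^2X$. They express the acceleration as a quadratic form in the velocity, so they are the geodesic equations of a connection. It is complete, because $Y$ and $w$ are affine in $t$ and $X$ solves a linear equation. Along its geodesics $|w|^2$ is convex, and $h''\ge0$ by \eqref{eq:euler} and \eqref{eq:estimate}.

For (b), let $G$ be a parallel frame, extended by the identity on $\R^{3J}$, and substitute $X=G(Y)\zeta$. Then $V=G\zeta'$ and $W=G\zeta''$. Take $\psi$ from Lemma~\ref{lem:slow}, substitute $Y=\psi(q)$, and put $N\coloneqq e^\sigma$. Note that $\sigma'=N^2\langle q,q'\rangle$.

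\emph{Hyperbolic convexity.} Let $Z\coloneqq Nq$. It ranges over $\R^K$, and $N^2=1+|Z|^2$. We regard $(Z,\zeta,w)$ as the spatial coordinates of the hyperboloid model of $\mathbb H^n$. The time coordinate is then $Z_0=|(N,\zeta,w)|$. Along a unit speed geodesic, each coordinate equals its own second derivative. In particular, $|w|^2$ is convex and $W=X$.

The unit speed condition reads $|Z'|^2+|\zeta'|^2+|w'|^2-(Z_0')^2=1$. Since $|Z_0'|\le|(N',\zeta',w')|$, it gives
\[
\alpha\coloneqq|Z'|^2-(N')^2=N^2|q'|^2+(\sigma')^2\le1.
\]
Differentiating $N^2=1+|Z|^2$ twice gives $N''=N-(1-\alpha)/N$. Hence
\[
\sigma''=1-(1-\alpha)N^{-2}-(\sigma')^2,\qquad q''=(1-\alpha)N^{-2}q-2\sigma'q'.
\]
So \eqref{eq:slow} holds with $\nu=1$. By \eqref{eq:euler} and \eqref{eq:estimate}, $h''\ge2h-h/5\ge0$.

\emph{Hidden convexity.} Let $\delta\coloneqq1/9$ and $\zeta=e^{\delta\sigma}\bar\zeta$. The coordinates $(q,\bar\zeta,w)$ range over the convex set $\mathbb B_1\times\R^{n-K}$. Along a straight line, put $\nu^2\coloneqq N^2|q'|^2+(\sigma')^2$. Then $\sigma''=\nu^2+(\sigma')^2$, so \eqref{eq:slow} holds. Moreover,
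\[
W=\left(\delta\sigma''-\delta^2(\sigma')^2\right)X+2\delta\sigma'V,
\]
and the coefficient of $X$ is non-negative. From \eqref{eq:euler} and $4\delta|\sigma'|\sqrt{hQ}\le Q/4+16\delta^2(\sigma')^2h$ we obtain
\[
\tfrac14Q+\partial_xh(W)\ge\left(2\delta\sigma''-18\delta^2(\sigma')^2\right)h=\tfrac29\nu^2h.
\]
Thus $h''\ge(\frac29-\frac15)\nu^2h\ge0$. As $|w|^2$ is convex too, the proof is finished.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Criteria for admissible connections}\label{sec:flags}
Proposition~\ref{prop:necessary} produces a metric connection, while Proposition~\ref{prop:sufficient}(b) requires a flat one. We now construct flag systems for which the two conditions coincide and express a given differential equation.

A \emph{polynomial system} $\E$ on $\R^k$ is a finite set of equations, each polynomial in $y_1,\dots,y_k$, in finitely many unknown real functions of $y$, and in their partial derivatives. An \emph{exterior system} on $\R^K$ has unknown functions $u_1,\dots,u_N$, with $u_i=y_i$ for $i\le K$. It consists of finitely many equations of the two types
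\begin{equation}\label{eq:exterior}
\sum_a\theta_a(y)\,du_a=0,\qquad\sum_{a,b}\omega_{ab}\,du_a\wedge du_b=0,
\end{equation}
where the $\theta_a$ are affine and $\omega$ is a constant skew-symmetric matrix.

\begin{lemma}[Reduction to exterior systems]\label{lem:exterior}
For each polynomial system $\E$ on $\R^k$ there is an exterior system on $\R^{k+2}$ with the following properties. For any boxes $B\subseteq\R^k$ and $B'\subseteq\R^2$, it is solvable on $B\times B'$ if and only if $\E$ is solvable on $B$. Its equations of the first type, taken alone, are solvable on $\R^{k+2}$.
\end{lemma}
\begin{proof}
Introducing a new unknown for each subexpression, we may assume that all equations of $\E$ have one of the forms
\begin{equation}\label{eq:elementary}
U_a=\gamma\ \ (\gamma\in\R),\qquad U_a=y_i,\qquad U_a+U_b=U_c,\qquad U_aU_b=U_c,\qquad\partial_iU_a=U_b.
\end{equation}
Denote the two new coordinates by $s,t$. For two distinct coordinates $p,q$ on $\R^{k+2}$, let $\{u,v\}_{pq}\coloneqq\partial_pu\,\partial_qv-\partial_qu\,\partial_pv$. We abbreviate $\{u,v\}_{st}$ as $\{u,v\}$.

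We claim that any relation $\sum\gamma_{ab}\{u_a,u_b\}_{pq}=0$ with constant coefficients can be expressed by one equation of the second type. Indeed, the relation says that $\beta\coloneqq\sum\gamma_{ab}u_a\,du_b$ is closed on every $(p,q)$-rectangle. By the Poincar\'e lemma with parameters, $\beta$ then differs by an exact form from some $\sum r_i\,dy_i$, the sum being over the coordinates other than $p,q$. Thus $\sum\gamma_{ab}\,du_a\wedge du_b=\sum dr_i\wedge dy_i$ with new unknowns $r_i$. Conversely, the $dp\wedge dq$ component of this equation is the given relation.

As equations of the first type we take only
\[
d\tau_0=t\,dt,\qquad d\tau_i=y_i\,dt+t\,dy_i\quad(1\le i\le k),
\]
with new unknowns $\tau_i$. They are solved by $\tau_0=t^2/2$ and $\tau_i=ty_i$. For each $U_a$ we introduce unknowns $\phi_a,\bar\phi_a$ and impose
\[
\{\phi_a,t\}=0,\qquad\{s,\bar\phi_a\}=0,\qquad\{s,\phi_a\}=\{\bar\phi_a,t\}.
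\]
These say that $\partial_s\phi_a=\partial_t\bar\phi_a=0$ and $\partial_t\phi_a=\partial_s\bar\phi_a$. The last function is then independent of $s$ and $t$, and we call it $U_a$. The first four equations in \eqref{eq:elementary} become
\[
\{s,\phi_a\}=\gamma\{s,t\},\quad\{s,\phi_a\}=\{s,\tau_i\},\quad\{s,\phi_a\}+\{s,\phi_b\}=\{s,\phi_c\},\quad\{\bar\phi_a,\phi_b\}=\{s,\phi_c\}.
\]
For the fifth we take a new unknown $\chi$ and impose
\[
\{s,\chi\}=\{\bar\phi_b,\tau_0\},\qquad\{y_i,\chi\}_{y_it}=\{\phi_a,t\}_{y_it}.
\]
These say that $tU_b=\partial_t\chi=\partial_i\phi_a$. Differentiation in $t$ gives $U_b=\partial_iU_a$.

So a solution of the exterior system yields a solution of $\E$. In the other direction, take $\phi_a=tU_a$, $\bar\phi_a=sU_a$ and $\chi=t^2U_b/2$.
\end{proof}

\begin{proposition}[Existence of admissible connections]\label{prop:flags}
For each polynomial system $\E$ on $\R^k$ there is a flag system $\F$ on $\R^{k+2}$ which has an admissible connection over $\R^{k+2}$, and such that the following are equivalent for any boxes $B\subseteq\R^k$ and $B'\subseteq\R^2$:
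\begin{enumerate}[(a)]
\item $\E$ is solvable on $B$.
\item $\F$ has an admissible flat connection over $B\times B'$.
\item $\F$ has an admissible metric connection over $B\times B'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take the exterior system of Lemma~\ref{lem:exterior}, with $K=k+2$. Let $\R^m$ have a basis consisting of $e_0$, $e_*$, a vector $e_a$ for each unknown $u_a$, and a vector $e_\omega$ for each equation of the second type. Denote the dual basis by upper indices. We list the pairs $(v,\lambda)$ of $\F$. Next to each we record what \eqref{eq:admissible} says, given the preceding conditions, with the notation $\beta_a\coloneqq A_{a*}$.
\begin{enumerate}[(i)]
\item $(e_q,\,e^p)$ for all $p\ne q$ such that $(p,q)$ is not of the form $(a,*)$ or $(\omega,a)$. This says $A_{pq}=0$.
\item $(e_0+e_p,\,e^0-e^p)$ for all $p\ne0$. This says $A_{pp}=A_{00}$.
\item $(e_*+e_a,\,e^\omega-\sum_b\omega_{ab}e^b)$ for all $\omega$ and $a$. This says $A_{\omega a}=\sum_b\omega_{ab}\beta_b$.
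\item $(e_*-y_ie_i,\,e^i+y_ie^*)$ for $1\le i\le K$. This says $\beta_i=dy_i$.
\item $(e_*,\,\sum_a\theta_ae^a)$ for each equation of the first type. This says $\sum_a\theta_a\beta_a=0$.
\end{enumerate}
In every case $\lambda v=0$; in (iii) this uses $\omega_{aa}=0$. An admissible connection thus amounts to an arbitrary $1$-form $A_{00}$ and $1$-forms $\beta_a$ satisfying (iv) and (v). These exist by the last assertion of Lemma~\ref{lem:exterior}.

The curvature of an admissible connection is $(dA_{00})I$ plus a strictly triangular matrix. The only possibly non-zero entries of the latter are
\[
d\beta_a\ \text{ at }(a,*),\qquad\sum_b\omega_{ab}\,d\beta_b\ \text{ at }(\omega,a),\qquad\sum_{a,b}\omega_{ab}\,\beta_b\wedge\beta_a\ \text{ at }(\omega,*).
\]
Hence the connection is flat if and only if $dA_{00}=0$ and $\beta_a=du_a$ for a solution of \eqref{eq:exterior}. This proves that (a) and (b) are equivalent.

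Flat connections are metric. Conversely, suppose that an admissible connection is metric. Each of its curvature endomorphisms is skew-symmetric for a positive definite inner product. It is also triangular, so its eigenvalues are real. Therefore it vanishes.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex quartic polynomials}
For a polynomial system $\E$, let $f_\E$ be the quartic \eqref{eq:quartic} of the flag system in Proposition~\ref{prop:flags}. The construction is an algorithm. The coefficients of $\E$ enter it only as the constants $\gamma$ in \eqref{eq:elementary}. Once the monomials of $\E$ are fixed, the number $n$ of variables is therefore fixed, and the coefficients of $f_\E$ are polynomials over $\mathbb Q$ in those of $\E$.

\begin{theorem}[Universality]\label{thm:universal}
Let $\E$ be a polynomial system on $\R^k$. For every box $B\subseteq\R^k$, including $B=\R^k$, the following are equivalent:
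\begin{enumerate}[(a)]
\item $\E$ has a smooth solution on $B$.
\item $f_\E$ is g-convex on $B\times\R^{n-k}$.
\item $f_\E$ is hyperbolically convex on $B\times\R^{n-k}$.
\item $f_\E$ is hidden convex on $B\times\R^{n-k}$.
\end{enumerate}
Likewise, $f_\E$ is g-convex near the origin if and only if $\E$ has a smooth solution near the origin. For every $\E$, the quartic $f_\E$ is g-convex with respect to a geodesically complete connection on $\R^n$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:flags} and \ref{prop:sufficient}(b), condition (a) implies (c) and (d). Each of these implies (b). By Propositions~\ref{prop:necessary} and \ref{prop:flags}, condition (b) implies (a). The local statement follows in the same way, with small boxes $B$ and $B'$ about the origin. The last statement follows from Propositions~\ref{prop:flags} and \ref{prop:sufficient}(a).
\end{proof}

\begin{example}
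If $\E$ is the equation $U^2+1=0$, then $f_\E$ is g-convex for a complete connection, but for no Riemannian metric on any neighborhood of the origin. So the two notions compared in \cite{WY24} differ for quartics, even locally.
\end{example}

We next construct one system, with two parameters, whose solvability is as complicated as possible. For $\tau\in\R$ let
\[
S_\tau\coloneqq\{i\in\N:2\le4(4^i\tau-b)\le3\text{ for some }b\in\Z\}.
\]
For $S\subseteq\N$ let $\tau(S)\coloneqq\sum_{i\in S}2\cdot4^{-i-1}$. The fractional part of $4^i\tau(S)$ lies in $[\frac12,\frac23]$ if $i\in S$, and in $[0,\frac16]$ otherwise. Hence $S_{\tau(S)}=S$. In particular, $S_{2/3}=\N$.

\begin{lemma}[Encoding of chains]\label{lem:chains}
There is a polynomial system $\E(e,\tau)$ on $\R^2$, with coefficients in $\Z[e,\tau]$, such that for all $e\in\N$ and $\tau\in\R$ it has a smooth solution on $\R^2$ if and only if $R_e\cap S_\tau$ contains a chain.
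\end{lemma}
\begin{proof}
Let $(y,z)$ be the coordinates. Unknowns $U,U_1,U_2$ are made univariate by the equation $\partial_zU=0$, and unknown constants are obtained similarly. Each of the following conditions can be expressed by polynomial differential equations with auxiliary unknowns.
\begin{itemize}
\item[$\diamond$] $V(y,\gamma)=U(y)$, for $\gamma\in\{0,1\}$. Write $V-U=(z-\gamma)H$.
\item[$\diamond$] $U_2(y)=U_1(y+1)$. Write $\partial_yV=\partial_zV$, $V(y,0)=U_1$ and $V(y,1)=U_2$.
\item[$\diamond$] $U_2=\sin U_1$. Write $\partial_z^2V=-U_1^2V$, $V(y,0)=0$, $\partial_zV(y,0)=U_1$ and $V(y,1)=U_2$.
\item[$\diamond$] A constant $\kappa$ equals $\pi$. Write $\sin\kappa=0$ and $\kappa=3+a^2=4-b^2$.
\item[$\diamond$] $U$ vanishes on $\Z$. Write $U=\sin(\pi y)U_1$.
\item[$\diamond$] $U(\Z)\subseteq\Z$. Require that $\sin(\pi U)$ vanish on $\Z$.
\item[$\diamond$] $U\ge0$ on $\Z$. Require that $U-U_1^2$ vanish on $\Z$.
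\end{itemize}
In the last item and below, we use that every function $\Z\to\R$ has a smooth extension to $\R$.

The following relation on $(e,l,i,i',q)\in\Z^5$ is recursively enumerable: either $l<0$, or $e,i,i'\in\N$, $i\in R_e$, $i\prec i'$ and $q=4^i$. So there is an integer polynomial $P$ such that the relation holds exactly when $P(e,l,i,i',q,\zeta)=0$ for some $\zeta\in\Z^r$. Let $\E(e,\tau)$ state that univariate unknowns $I,Q,D,Z_1,\dots,Z_r$ take integer values on $\Z$, and that for all $l\in\Z$,
\[
P\big(e,l,I(l),I(l+1),Q(l),Z(l)\big)=0,\qquad2\le4\big(\tau Q(l)-D(l)\big)\le3.
\]
For any solution, $I(0)\prec I(1)\prec\cdots$ is a chain in $R_e\cap S_\tau$. Conversely, such a chain provides suitable integer values for $l\ge0$. For $l<0$ we repeat the values of $I,Q,D$ at $0$ and choose $Z(l)$ accordingly. Smooth extensions of these sequences give a solution.
\end{proof}

\begin{theorem}[g-convex quartic polynomials]\label{thm:complete}
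There is an integer $n_0$ such that for all $n\ge n_0$ and $d\ge4$:
\begin{enumerate}[(a)]
\item $G_{n,d}$ is complete analytic. In particular, it is not Borel.
\item The set of polynomials in $G_{n,d}$ with rational coefficients is $\Sigma^1_1$-complete.
\item Let $H\subseteq G_{n,d}$ contain all quartics that are both hyperbolically convex and hidden convex. Then $H$ is not Borel, and its set of rational points is $\Sigma^1_1$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $f_{e,\tau}\coloneqq f_{\E(e,\tau)}$, and let $n_0$ be its number of variables. For $n>n_0$ we add the squares of the new variables. This only enlarges $w$ in \eqref{eq:normal}, so Theorem~\ref{thm:universal} still applies. With Lemma~\ref{lem:chains} it gives, for any $H$ as in (c),
\[
f_{e,\tau}\in H\iff R_e\cap S_\tau\text{ contains a chain}.
\]
Fix $e_0$ with $R_{e_0}=\N$. The continuous map $S\mapsto f_{e_0,\tau(S)}$ pulls $H$ back to the complete analytic set of Subsection~\ref{subsec:logic}. The computable map $e\mapsto f_{e,2/3}$ pulls $H$ back to the $\Sigma^1_1$-complete set there. This proves (c) and the lower bounds in (a) and (b).

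For the upper bounds, represent a smooth metric as the limit of a sequence $(\g_l)_{l\ge1}$ of symmetric matrices of rational polynomials with
\begin{equation}\label{eq:code}
\|\g_{l+1}-\g_l\|_{\mathcal C^l([-l,l]^n)}\le2^{-l}.
\end{equation}
Every smooth metric has such a representation. Condition \eqref{eq:code}, the positive definiteness of the limit $\g$ on each cube, and the inequality $\Hess_\g f\succeq0$ at all rational points are arithmetical in the sequence and the coefficients of $f$. In particular, they are Borel. Quantifying existentially over the sequence gives both upper bounds.
\end{proof}

Part (c) applies to g-convexity for complete metrics, to g-convexity for Hadamard metrics, and to hidden convexity. Below, a metric is \emph{computable} if it is the limit of a computable sequence satisfying \eqref{eq:code}.

\begin{corollary}[Unprovability]\label{cor:logic}
Let $n\ge n_0$.
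\begin{enumerate}[(a)]
\item Let $\mathsf T$ be a recursively axiomatized theory whose theorems about the g-convexity of rational polynomials are true. There is a g-convex rational quartic on $\R^n$ whose g-convexity is independent of $\mathsf T$. There is also one that is not g-convex and whose g-convexity is independent of $\mathsf T$.
\item Some rational quartic on $\R^n$ is g-convex, but not with respect to any computable metric.
\end{enumerate}
\end{corollary}
\begin{proof}
The sets of $e\in\N$ for which $\mathsf T$ proves, or refutes, that $f_{e,2/3}$ is g-convex are recursively enumerable. The set of $e$ for which a computable metric exists is arithmetical. None of these can equal the $\Sigma^1_1$-complete set $\{e:f_{e,2/3}\in G_{n,4}\}$ or its complement.
\end{proof}

Undecidability also occurs at a single point. Here we use an equation from \cite{DL84}.

\begin{corollary}[Local undecidability]
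No algorithm decides whether a rational quartic, in an arbitrary number of variables, is g-convex on some neighborhood of the origin.
\end{corollary}
\begin{proof}
For $P\in\Z[X_1,\dots,X_k]$, let $\E$ be the equation
\[
(1-y_1)\cdots(1-y_k)\,P(y_1\partial_1,\dots,y_k\partial_k)U=1.
\]
The Taylor coefficients of a smooth solution near $0$ satisfy $P(\alpha)U_\alpha=1$, so $P$ has no zero in $\N^k$. Conversely, if $P$ has no such zero, then $\sum_\alpha y^\alpha/P(\alpha)$ converges to a solution on $(-1,1)^k$. By Theorem~\ref{thm:universal}, an algorithm would solve Hilbert's tenth problem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex polynomials with finitely many critical points}
The quartics above have a linear space of minimizers. We now solve Problem~\ref{prob} when $C_f$ is finite. Besides quantifier elimination and the semialgebraic Sard theorem \cite{BCR98}, we use the following facts about a polynomial $f$ of degree at most $d$ on $\R^n$.
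\begin{itemize}
\item[$\diamond$] If $f(0)=0$, then $|df|\ge c|f|^\theta$ near $0$ for some $c>0$ and $\theta\in(0,1)$ \cite{Loj65}.
\item[$\diamond$] If $0$ is an isolated zero of $f$, then $|f(x)|\ge c|x|^{(d-1)^n+1}$ near $0$ for some $c>0$ \cite{Gwo99}.
\item[$\diamond$] There is a finite set $\Sigma\subseteq\R$ such that $f$ is a smooth trivial fibration, possibly with empty fiber, over each component of $\R\setminus\Sigma$ \cite{Verdier76,KOS00}.
\end{itemize}

\begin{lemma}[Local correction]\label{lem:local}
Let $0$ be an isolated critical point and a local minimizer of a polynomial $f$, with $f(0)=0$. If a metric $\g$ satisfies $\Hess_\g f+f^4\g\succeq0$ near $0$, then there is a metric near $0$ for which the Hessian of $f$ is positive definite except possibly at $0$.
\end{lemma}
\begin{proof}
Let $H\coloneqq\Hess_\g f$ and $q\coloneqq|df|_\g^2$. On a punctured neighborhood of $0$ we have $f>0$, and $f^2=o(q)$ by the \L ojasiewicz inequality. Near $0$, define
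\[
\g_1\coloneqq\g-2f\,df^2,\qquad\g_2\coloneqq e^{2f^3/3}\g_1.
\]
By the Koszul formula, the Christoffel symbols of $\g_1$ are those of $\g$ plus $(-df^2-2fH)\otimes\grad_{\g_1}f$. Also $|df|^2_{\g_1}=q/(1-2fq)$. Together with the formula for a conformal change, this gives
\[
\Hess_{\g_1}f=\frac{H+q\,df^2}{1-2fq},\qquad\Hess_{\g_2}f=\Hess_{\g_1}f+f^2\left(|df|^2_{\g_1}\g_1-2df^2\right).
\]
Therefore, on a small punctured neighborhood,
\[
(1-2fq)\Hess_{\g_2}f=H+f^2q\,\g+(q-2f^2+2f^3q)\,df^2\succeq f^2(q-f^2)\,\g\succ0.\qedhere
\]
\end{proof}

For connections, local solutions can be glued by a partition of unity \cite[Proposition~3.4]{WY24}. That argument does not apply to metrics, because the Hessian involves their derivatives. We glue along the level sets instead.

\begin{proposition}[Local-to-global principle]\label{prop:global}
Let $f$ be a polynomial on $\R^n$ with $C_f$ finite, possibly empty. Suppose that near each $p\in C_f$ there is a metric $\g_p$ with $\Hess_{\g_p}f\succ0$ away from $p$. Then $f$ is g-convex on $\R^n$. If $f$ is proper, the metric can be chosen complete.
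\end{proposition}
\begin{proof}
Take $\Sigma$ as above, enlarged to contain the critical values, and put $N_c\coloneqq f^{-1}(c)\setminus C_f$. Choose $R>0$ such that $C_f\subseteq\mathbb B_R$ and, for each $c\in\Sigma$, the function $|x|$ has no critical point on $N_c$ outside $\mathbb B_R$. Consider the open set
\[
M\coloneqq\R^n\setminus\bigcup_{c\in\Sigma}(N_c\setminus\mathbb B_{R+2}).
\]

\emph{Step 1: it suffices to find a metric on $M$.} We construct a local diffeomorphism $\iota:\R^n\to M$ with $f\circ\iota=f$, along which a metric can be pulled back.

The map $(|x|,f)$ is proper on $\{|x|\ge R\}$. Its critical values form a closed set disjoint from $[R,\infty)\times\Sigma$. So there is a smooth non-increasing function $\varepsilon>0$ such that the sets
\[
D_c\coloneqq\{(r,t):r>R,\ |t-c|<\varepsilon(r)\},\qquad c\in\Sigma,
\]
are disjoint and consist of regular values. By Ehresmann's theorem, the preimage of the contractible set $D_c$ is a product $F_c\times D_c$.

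Choose $\rho_0:(R,\infty)\to(R,R+2)$ with $\rho_0'>0$ and $\rho_0(r)\le r$, with equality for $r\le R+1$. Choose an even bump function $\chi$, supported in $[-\frac12,\frac12]$ and non-increasing on $[0,\infty)$, with $\chi(0)=1$. On $F_c\times D_c$ set
\[
\iota(z,r,t)\coloneqq(z,\rho(r,t),t),\qquad\rho(r,t)\coloneqq r-\chi\left(\frac{t-c}{\varepsilon(r)}\right)(r-\rho_0(r)).
\]
Since $R<\rho\le r$, we have $(\rho,t)\in D_c$. The cutoff factor is non-increasing in $r$, so $\partial_r\rho\ge1-\chi+\chi\rho_0'>0$. Extended by the identity, $\iota$ is a local diffeomorphism that preserves $f$ and maps each $N_c$, $c\in\Sigma$, into $\mathbb B_{R+2}$.

\emph{Step 2: a nearly invariant metric on the level sets.} Each $p\in C_f$ is a strict local minimizer. Let $W_p$ be the component of $\{f<f(p)+4\delta\}$ containing $p$. For small $\delta>0$, the closures of the $W_p$ are disjoint and compact, and they lie in $\mathbb B_R$ and in the domains of the $\g_p$. Let $(a_p,T_p,\kk_p)$ be the data of $\g_p$ in \eqref{eq:adapted}. Choose a vector field $T_0$ on $\R^n\setminus C_f$ with $T_0f=1$ that equals $T_p$ on $W_p\setminus\{p\}$.

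Over each component $I$ of $\R\setminus\Sigma$, a trivialization gives a field $T_I$ with $T_If=1$. Put $T\coloneqq\kappa T_0+(1-\kappa)T_I$, where $\kappa$ has compact support and equals $1$ on $\mathbb B_{R+3}$. With $T=T_0$ on $\mathbb B_{R+3}\setminus C_f$, this field is smooth on $M\setminus C_f$. Over any compact subinterval of $I$ it differs from $T_I$ only on a compact set. Hence its flow also gives a trivialization $f^{-1}(I)\cong N_I\times I$, in which $T=\partial_t$.

For $c\in\Sigma$, the set $K_c\coloneqq N_c\cap\overline{\mathbb B}_{R+2}$ is compact, since critical points are isolated in their level sets. If $c$ is an endpoint of $I$, the flow of $T$ identifies a neighborhood of $K_c$ in $N_c$ with an open subset of $N_I$. Fix a metric on $N_I$. For each finite endpoint $c$, modify it on a compact set so that near $K_c$ it equals the metric that $N_c$ inherits from $\R^n$. If $I$ is bounded, interpolate between the two modified metrics as $t$ runs through a compact subinterval of $I$. Otherwise use a single metric for all $t$, the modified one if there is a finite endpoint.

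These metrics on the level sets are invariant under the flow near each $K_c$. So they fit together to a smooth tensor $\kk_0\succeq0$ on $M\setminus C_f$ with kernel $\R T$. By construction, $\mathcal L_T\kk_0$ has compact support in $M\setminus C_f$.

\emph{Step 3: gluing and stretching.} For $i=1,2$, let $\chi_i$ equal $1$ outside the $W_p$. On $W_p$, let it be a non-decreasing function of $f-f(p)$ that rises from $0$ to $1$ within $(i\delta,(i+1)\delta)$. Let $Z_0$ be the union of the compact shells $W_p\cap\{2\delta\le f-f(p)\le3\delta\}$. Multiplying $\g_p$ by a large constant, which changes neither $T_p$ nor the Hessian, we arrange that $a_p>\pi/2$ on $Z_0$. Define
\[
a\coloneqq(1-\chi_2)a_p-\chi_2\arctan f,\qquad\kk\coloneqq(1-\chi_2)\kk_p+\chi_2\kk_0,\qquad b\coloneqq\chi_1e^f.
\]
Then $b\ge0$, $Tb\ge0$, and
\[
Ta=(1-\chi_2)Ta_p-\frac{\chi_2}{1+f^2}-(T\chi_2)(a_p+\arctan f)<0,
\]
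because $Ta_p<0$ by \eqref{eq:levels}. For $\Lambda\ge0$ let
\[
\g_\Lambda\coloneqq e^{2a}df^2+e^{\Lambda b}\kk.
\]
It equals $\g_p$ near $p$, so it is a smooth metric on $M$. In \eqref{eq:levels}, the parameter $\Lambda$ enters only through the tensor $e^{\Lambda b}(\mathcal L_T\kk+\Lambda(Tb)\kk)$.

Let $Z$ be the union of $Z_0$ and the part of the support of $\mathcal L_T\kk_0$ where $\chi_2=1$. It is compact. Outside $Z$, locally either $(a,\kk)=(a_p,\kk_p)$, or $a=-\arctan f$ and $\mathcal L_T\kk=0$. In both cases \eqref{eq:levels} is non-negative for $\Lambda=0$. In particular $\mathcal L_T\kk\succeq0$ there, so \eqref{eq:levels} stays non-negative for all $\Lambda\ge0$. On $Z$ we have $Ta<0$ and $Tb=e^f>0$. By compactness, \eqref{eq:levels} is positive definite on $Z$ when $\Lambda$ is large. Thus $f$ is g-convex on $M$.

If $f$ is proper, take $R$ so large that $M=\R^n$. Outside a compact set, $|df|_{\g_\Lambda}=e^{\arctan f}$ is bounded. A Riemannian manifold that carries a proper Lipschitz function is complete.
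\end{proof}

\begin{theorem}[Finite critical sets]\label{thm:finite}
Let $f\in\R[x_1,\dots,x_n]_{\le d}$ have finitely many critical points, and let $N\coloneqq(d-1)^n+1$. The following are equivalent:
\begin{enumerate}[(a)]
\item $f$ is g-convex on $\R^n$.
\item $f$ is g-convex near each critical point.
\item Each $p\in C_f$ is a local minimizer, and there is a symmetric matrix $\g$ of polynomials of degree at most $4N$, with $\g(p)\succ0$, such that $\Hess_\g f+(f-f(p))^4\g\succeq0$ near $p$.
\end{enumerate}
If $C_f\ne\varnothing$, then $f$ is g-convex for a complete metric if and only if it satisfies (c), is proper, and has exactly one critical point. These conditions are semialgebraic in $f$, and they are decidable when $f$ has rational coefficients.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). By Lemma~\ref{lem:local} and Proposition~\ref{prop:global}, (c) implies (a).

Assume (b). A critical point $p$ of a g-convex function is a local minimizer. It is strict because $C_f$ is finite, so $f-f(p)\ge c|x-p|^N$ near $p$. Replace the local metric by its Taylor polynomial of degree $4N$. The Christoffel symbols change by $O(|x-p|^{4N})$. Since $df(p)=0$, the Hessian changes by $O(|x-p|^{4N+1})$, which is $o((f-f(p))^4)$. This gives (c).

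If the metric is complete, any two points are joined by a geodesic. So critical points are global minimizers, and $C_f$ is connected. If $C_f$ is non-empty, it is then a single point $p$. By convexity, $f$ grows at least linearly with the distance from $p$ outside the unit ball about $p$, so $f$ is proper. The converse follows from Lemma~\ref{lem:local} and Proposition~\ref{prop:global}.

Finally, all these conditions, including the finiteness of $C_f$, are first-order statements about the coefficients of $f$. Quantifier elimination gives the last assertion.
\end{proof}

\begin{example}
A generic polynomial has only non-degenerate critical points. By Theorem~\ref{thm:finite}, it is g-convex if and only if its Euclidean Hessian is positive definite at each of them. For instance, the polynomial $(x^2y-x-1)^2+(x^2-1)^2$ considered in \cite{BCR26} has exactly two critical points, both non-degenerate minimizers. It is g-convex, but not for any complete metric.
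\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex cubic polynomials}
It remains to show that the degree in Theorem~\ref{thm:complete} is optimal. The quadratic case of the next theorem is due to Wang and Ye \cite[Section~6]{WY24}. Its proof uses an elementary part of the description of local minimizers of cubics by Ahmadi and Zhang \cite{AZ22}, which we rederive.

\begin{theorem}[g-convex cubic polynomials]\label{thm:cubic}
A polynomial of degree at most three is g-convex on $\R^n$ if and only if each of its critical points is a local minimizer. In particular, $G_{n,3}$ is semialgebraic, and g-convexity of rational cubics is decidable.
\end{theorem}
\begin{proof}
The condition is clearly necessary. Suppose that it holds. If $C_f=\varnothing$, then Proposition~\ref{prop:global} applies. Otherwise, after an affine change of coordinates and the subtraction of a constant, the origin is a local minimizer and
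\[
f(x,y)=|x|^2+c_0(y)+\langle x,b(y)\rangle+\langle x,S(y)x\rangle+c_3(x).
\]
Here $c_0$ and $c_3$ are cubic forms, $b$ is a vector of quadratic forms, and $S$ is a symmetric matrix of linear forms.

Since $f(0,y)\ge0$ near $0$, we have $c_0=0$. Then $f(\varepsilon^2x,\varepsilon y)=\varepsilon^4(|x|^2+\langle x,b(y)\rangle)+O(\varepsilon^5)$, which forces $b=0$. Now every point $(0,y)$ is critical, and hence a local minimizer. So $I+S(y)\succeq0$ for all $y$, which forces $S=0$.

Thus $f(x,y)=f_1(x)$ with $f_1=|x|^2+c_3(x)$. If there are no variables $x$, then $f$ is constant. Otherwise $0$ is the only critical point of $f_1$. Indeed, a second one would be a local minimizer, and a non-constant univariate polynomial of degree at most three cannot have two local minimizers. Since $f_1$ is convex near $0$, it is g-convex by Theorem~\ref{thm:finite}. A product metric then makes $f$ g-convex.

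The condition is a first-order statement about the coefficients, which gives the last assertion.
\end{proof}

\begin{remark}
Two questions are not settled here.
\begin{itemize}
\item[$\diamond$] We have not estimated $n_0$. The least dimension in which g-convexity of polynomials is undecidable remains unknown.
\item[$\diamond$] The metrics of Proposition~\ref{prop:global} may be incomplete when $f$ is not proper. We do not claim that the existence of a \emph{complete} metric is decidable for polynomials without critical points.
\end{itemize}
\end{remark}

\end{document}
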